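# SeedReplay: The Optimal Uplink Cost of Federated Training with Stateless Scalar Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedScalar, an agent computes $S$ stochastic gradients, uploads two scalars, and keeps nothing for the next round. We determine how much local computation can save in any scheme of this kind when the agents sample from a common distribution. We give a protocol, *SeedReplay*, that carries out $T$ steps of SGD with batch size $b$ in dimension $d$ using $O(d+dT\sqrt{b/S})$ uploads of $O(\log d)$ bits each. It finds an $\varepsilon$-stationary point of a smooth non-convex loss with $O(d+d/(\sqrt S\varepsilon^3))$ uploads, whereas earlier bounds stop improving at $d/\varepsilon^2$. We then construct smooth losses on which SGD removes 90% of the initial optimality gap, while every stateless protocol needs $\tilde\Omega(d+dT\sqrt{b/S})$ bits to remove more than 10%. This lower bound allows arbitrary encoders, a free downlink, and messages of up to a constant fraction of $d$ bits. For matching the loss of SGD, the optimal saving from local computation is therefore its square root.

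## I. Introduction

In federated learning (FL) [1], $N$ agents and a server solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1N\sum_{n=1}^N f_n(\mathbf x),\tag{1}$$

and the uplink is usually the scarce resource. Rostami and Kia [2] proposed FedScalar, in which each agent takes $S$ local steps and uploads one random projection of its update together with a seed. They prove a rate of $O(d/\sqrt K)$ after $K$ rounds. They also suggest using several projections per agent to remove the dependence on $d$, an idea they pursue in [3].

Two features define this design. Messages are much shorter than the model, and agents are *stateless*, as is usual in cross-device FL [4]. The combination creates a difficulty even when all agents have the same data distribution. An agent with a large $S$ can reach a good model alone, but it can describe only a few bits of it. The next agent sees different noise and may reach a different model. On a non-convex loss, pieces of different good models need not form a good model. Table I shows what this costs.

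**Table I.** Total uplink bits for $T$ steps of SGD with $b=1$, up to logarithmic factors.

| Agents | Messages | Method | Bits |
|---|---|---|---|
| with memory | short | one agent trains, then uploads | $d$ |
| stateless | whole vector | each agent takes $S$ steps | $d+dT/S$ |
| stateless | short | server reconstructs every step | $dT$ |
| stateless | short | **optimum (this paper)** | $d+dT/\sqrt S$ |

Three lines of earlier work are relevant. The first is *gradient compression* [5]. To our knowledge, the best stationarity bounds for stateless agents with short messages contain a total of order $d/\varepsilon^2$ uploaded numbers, however large $S$ is; see [7, Eq. (3)]. The non-convex lower bounds in [6], [7] restrict the compressor and the algorithm. The information-theoretic bounds in [8], [9] treat convex losses with one gradient per message.

The second is *coding with side information*. In [10], [11] the server holds the side information and decodes every message. In our protocol the server cannot decode the seeds, and only relays them to later agents. The code we use is the Poisson matching scheme of Li and Anantharam [12].

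The third is *reproducible computation*. The idea of repeating a long randomized computation from a short stored string is due to Grossman and Liu [13]. Hopkins et al. [14] study replicable mean estimation in high dimension. Banihashem et al. [15] show that replicating $k$ adaptively chosen problems has a sample cost quadratic in $k$, which is the closest precedent for our square root. Our lower bound must in addition withstand $\Omega(d)$ bits of advice, be realized by one smooth loss, and apply to protocols that are not required to be replicable.

This paper proves both sides of the last row of Table I. Section II gives the protocol and Section III the lower bound. The proofs are in the appendix.

*Notation and assumptions.* The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. The dimension $d$ exceeds a large absolute constant. We start at $\mathbf x_0=\mathbf 0$ and write $f^\star=\inf f$ and $\Delta=f(\mathbf 0)-f^\star$.

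**Assumption 1 (Common smooth loss).** Every $f_n$ equals $f$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Each oracle call at $\mathbf x$ uses fresh randomness and returns $h(\mathbf x)$ with $\mathbb E h(\mathbf x)=\nabla f(\mathbf x)$ and $\mathbb E\|h(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2$. The oracle is *Gaussian* if its error is $\mathcal N(\mathbf 0,\sigma^2\mathbf I/d)$.

So that all logarithms are $O(\log d)$, we assume $T\le d$, $1\le b\le S\le d$ and $L\Delta\le d^2\sigma^2$. By SGD we mean

$$\mathbf x_{t+1}=\mathbf x_t-\frac1{Lb}\sum_{i=1}^b h^{(i)}(\mathbf x_t),\qquad t=0,\dots,T-1.\tag{2}$$

## II. Scalar Communication by Replay

**Definition 1 (Stateless protocol).** An *$(S,B)$-protocol* is a sequence of uploads. For each upload, an agent receives the shared randomness and all earlier uploads, makes at most $S$ adaptive oracle calls, sends $B$ bits, and retains nothing. The output is a function of the shared randomness and the uploads. The *cost* is $B$ times the number of uploads.

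FedScalar with 32-bit numbers is an $(S,64)$-protocol with $NK$ uploads.

SeedReplay makes all agents follow the same trajectory. Two agents at the same point have similar gradient estimates. One of them selects a noisy version of its estimate, and a short seed lets the other recover that selection exactly.

A *codebook* in dimension $w$ is a shared Poisson process of points $(Z,U,\xi)\in\mathbb R^w\times(0,\infty)\times\{0,1\}^B$. Its intensity is Lebesgue measure in $(Z,U)$ times the uniform law in the seed $\xi$. Let $p_\mu$ be the density of $\mathcal N(\mu,\varsigma^2\mathbf I_w)$.

- $\mathrm{Enc}(\mu)$ selects the point minimizing $U/p_\mu(Z)$ and returns its seed.
- $\mathrm{Dec}(\mu',\xi)$ returns the $Z$ of the point minimizing $U/p_{\mu'}(Z)$ among the points with seed $\xi$.

**Lemma II.1 (Poisson matching [12]).** The vector $Z$ selected by $\mathrm{Enc}(\mu)$ has density $p_\mu$, and

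$$\mathbb P\big[\mathrm{Dec}(\mu',\mathrm{Enc}(\mu))\ne Z\big]\le 2^{-B}\exp\big(\|\mu-\mu'\|^2/\varsigma^2\big).$$

Set

$$\ell=\lfloor\sqrt{S/b}\rfloor,\qquad s=b\ell,\qquad J=\lceil d/\ell\rceil,\qquad \varsigma^2=\frac{\sigma^2}{d}\Big(\frac1b-\frac1s\Big).$$

For each step $t$, the shared randomness contains an independent Haar orthogonal matrix. It is cut into blocks $Q_{t,1},\dots,Q_{t,J}$ of at most $\ell$ rows, and each block has its own codebook. Let $\mathrm{Est}(\mathbf x)$ be an estimate from $s$ oracle calls such that

$$\mathbb P\big[\|\mathrm{Est}(\mathbf x)-\nabla f(\mathbf x)\|^2>\rho^2\big]\le d^{-10},\qquad \rho^2=C_1\sigma^2\log d/s.\tag{3}$$

For the Gaussian oracle we use the sample mean. In general, the geometric median of $O(\log d)$ group means satisfies (3) when $s\ge C\log d$ [18].

**Algorithm 1: SeedReplay**

*Server*

1. Set the checkpoint $\bar{\mathbf x}=\mathbf 0$ and its time $\bar t=0$.
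2. For $t=0,\dots,T-1$:
   - For each $j\le J$ in parallel, an agent computes $\mathbf x=\mathrm{Replay}(t)$ and uploads $\xi_{t,j}=\mathrm{Enc}_{t,j}(Q_{t,j}\mathrm{Est}(\mathbf x))$.
   - If $t+1-\bar t=\ell$ or $t+1=T$, then for each $i\le d$ in parallel, an agent uploads coordinate $i$ of $\mathrm{Replay}(t+1)-\bar{\mathbf x}$. It clips this number to $\pm d^2\sigma/L$ and rounds it to a multiple of $d^{-5}\sigma/L$. The server adds the resulting vector to $\bar{\mathbf x}$ and sets $\bar t=t+1$.
3. Output $\hat{\mathbf x}=\bar{\mathbf x}$.

*Procedure* $\mathrm{Replay}(t)$

1. Set $\mathbf x=\bar{\mathbf x}$.
2. For $u=\bar t,\dots,t-1$, compute $\hat{\mathbf g}=\mathrm{Est}(\mathbf x)$ and set $\mathbf x\leftarrow\mathbf x-\frac1L\sum_jQ_{u,j}^\top\mathrm{Dec}_{u,j}(Q_{u,j}\hat{\mathbf g},\xi_{u,j})$.
3. Return $\mathbf x$.

The server broadcasts only the checkpoint and the seeds sent since then, which are $O(d)$ numbers.

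**Theorem II.1 (Guarantees of Algorithm 1).** Let Assumptions 1 and 2 hold, and let $\ell\ge C\log d$ and $B=\lceil C\log d\rceil$. Algorithm 1 is an $(S,B)$-protocol with at most $d+3dT/\ell$ uploads. With $N$ agents it takes at most $(d+3dT/\ell)/N+2T$ rounds. Moreover:

1. If it is run with a horizon drawn uniformly from $\{0,\dots,T-1\}$, then with probability at least $2/3$,
$$\|\nabla f(\hat{\mathbf x})\|\le3\sqrt{L\Delta/T}+7\sigma/\sqrt b.$$
2. For the Gaussian oracle, it can be coupled with (2) so that $\|\hat{\mathbf x}-\mathbf x_T\|\le d^{-4}\sigma/L$ with probability at least $1-1/d$.

For $\varepsilon^2\le\min\{\sigma^2,L\Delta\}$, take $T=\lceil36L\Delta/\varepsilon^2\rceil$ and $b=\lceil196\sigma^2/\varepsilon^2\rceil$. Once $S\ge C\sigma^2\varepsilon^{-2}\log^2d$, part 1 gives an $\varepsilon$-stationary point after

$$O\Big(d+\frac{dL\Delta\sigma}{\sqrt S\,\varepsilon^3}\Big)\ \text{uploads}.\tag{4}$$

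The bound $dL\Delta/\varepsilon^2$ is already reached at $S\approx\sigma^2/\varepsilon^2$, and larger batches do not improve it. The bound (4) keeps decreasing until it reaches $O(d)$ at $S\approx bT^2$.

## III. A Matching Lower Bound

**Theorem III.1 (Optimality of the square root).** Let $T\ge C\log^3d$ and $B\le cd$. For all $L,\sigma>0$ there is a distribution over $L$-smooth losses, with $\Delta=\Theta(T\sigma^2/(bL))$, such that under the Gaussian oracle:

1. SGD satisfies $f(\mathbf x_T)-f^\star\le\Delta/10$ with probability at least $1-1/d$.
2. Every $(S,B)$-protocol of cost at most
$$c\,d\Big(1+\frac{T\sqrt{b/S}}{\log^{7/2}d}\Big)$$
satisfies $f(\hat{\mathbf x})-f^\star\ge9\Delta/10$ with probability at least $1-e^{-cd}$.

Both probabilities include the choice of $f$.

Together with Theorem II.1, this shows that for $S\ge Cb\log^2d$, matching the loss of SGD under Gaussian noise costs $\tilde\Theta(d+dT\sqrt{b/S})$ bits. Neither the choice of projection law nor the use of up to $cd$ projections per agent can improve this order. Whole-vector uploads need only $\tilde O(d+dTb/S)$ bits. Hence for $T\ge S/b$, short messages raise the worst-case total uplink by a factor of at least $\sqrt{S/b}$, up to logarithms.

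### A. The Hard Losses

As in [16], the loss is a chain whose links are found in order. As in [17], it contains a circuit. At each link, SGD rounds a hidden vector to a sign pattern, and a random function of that pattern gives the next link. Rounding errors send different agents to unrelated places.

We build the loss for one pair $(L,\sigma)$ and rescale at the end.

*The code.* Spielman [19] gives binary codes of constant rate and constant relative distance whose encoders are bounded fan-in circuits of linear size and logarithmic depth. Pad the input, and replace large fan-outs by trees of copy gates. For every $k$ this gives a map $\mathsf C:\{\pm1\}^k\to\{\pm1\}^{n_1}$ with these properties:

- Distinct inputs give codewords that differ in at least $\delta n_1$ places, where $\delta\in(0,1)$ is absolute.
- The circuit has $O(k)$ gates, bounded fan-in and fan-out, $n_1$ distinct output gates, and depth $H=O(\log^2k)$.

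*The coordinates.* Let $k=C_0m$ and $m=\lfloor c_0d\rfloor$, with $C_0$ large and then $c_0$ small. Put $n=d-1$ and write $\mathbf x=(z,\mathbf y)\in\mathbb R\times\mathbb R^n$. The *clock* is $\tau=z/(M\sqrt n)$, where $M^2=C_2\log d$. The vector $\mathbf y$ consists of two *key registers* of length $n_1$, $k$ *coins* that serve as the circuit inputs, one coordinate per gate, and unused padding. All of $m,k,n_1,n$ are $\Theta(d)$.

*The random data.* There are layers $0,\dots,D$. Each has one node $v$ for every name $\mathrm{id}_v\in\{\pm1\}^m$. The *record* of $v$ consists of:

- a uniform password $P_v\in\{\pm1\}^m$;
- a vector $\theta_v\sim\mathcal N(\mathbf 0,\mathbf I_k)$;
- unless $v$ is in layer $D$, a uniform node $\mathrm{succ}_v(\beta)$ of the next layer for each $\beta\in\{\pm1\}^k$.

All these variables are independent. The *key* of $v$ is $\mathbf u_v=\mathsf C(\mathrm{id}_v,P_v,1,\dots,1)$. Fix a node $v_0$ of layer $0$.

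*Auxiliary functions.* Scalar functions act on vectors coordinatewise.

- $\varphi$ is a smooth nondecreasing step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\mathrm{sg}(u)=2\varphi(u+\frac12)-1$ and $\mathrm{sat}(u)=\max\{-1,\min\{1,2u\}\}$.
- $\omega$ and $\Psi$ are bounded and have bounded Lipschitz derivatives. On $[-2,2]$ they satisfy $\omega(u)=u$ and $\Psi'=\mathrm{sat}$.

Define

$$\Gamma_{\mathbf u}(\zeta)=1-\varphi\Big(\frac{2\|\zeta-\mathbf u\|^2}{\delta n_1}-1\Big),\qquad \lambda_v(\beta)=\varphi\Big(\frac{4\langle\theta_v,\beta\rangle}{k}-1\Big).$$

The sets $\{\Gamma_{\mathbf u}>0\}$ are disjoint for distinct codewords. The weight $\lambda_v(\beta)$ is $0$ if $\langle\theta_v,\beta\rangle\le k/4$ and $1$ if $\langle\theta_v,\beta\rangle\ge k/2$.

*The phases.* A phase has a set of *held* coordinates and a *drive* $F:\mathbb R^n\to[-1,1]^n$, which is zero except where stated. Its energy is

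$$E(\mathbf y)=\sum_{p\text{ held}}\Psi(y_p)+\langle F(\mathbf y),\omega(\mathbf y)\rangle.$$

Phase $0$ holds nothing and has the constant drive $\mathbf u_{v_0}$ on key register $0$. Each layer $i<D$ then contributes the following phases, in order. Here $\mathbf y_{\mathsf K}$ is key register $i\bmod2$, $\mathbf y_{\mathsf O}$ consists of the output gates, and $v$ ranges over layer $i$.

| Phase | Held | Drive |
|---|---|---|
| Load | $\mathbf y_{\mathsf K}$ | on the coins: $\sum_v\Gamma_{\mathbf u_v}(\mathbf y_{\mathsf K})\,\mathrm{sat}(\theta_v)$ |
| Decide | $\mathbf y_{\mathsf K}$, coins | none |
| Encode $j=1,\dots,H$ | $\mathbf y_{\mathsf K}$, coins, gates of depth $<j$ | on each gate of depth $j$: its multilinear extension, evaluated at $\mathrm{sg}$ of its inputs |
| Advance | $\mathbf y_{\mathsf K}$, coins, gates | on the other key register: $\sum_{v,\beta}\Gamma_{\mathbf u_v}(\mathbf y_{\mathsf K})\Gamma_{\mathsf C(\beta)}(\mathbf y_{\mathsf O})\lambda_v(\beta)\mathbf u_{\mathrm{succ}_v(\beta)}$ |
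| Keep | both keys, coins, gates | none |

Number the phases $0,\dots,R-1$, so that $R=1+D(H+4)$. Take the largest $D$ for which $R\le T/(C_3M^2)$. Since $T\ge C\log^3d$,

$$R=\Theta(T/\log d),\qquad D\ge cT/\log^3d.\tag{5}$$

A *Final* phase, numbered $R$, acts on $\mathbf y_{\mathsf K}$, now key register $D\bmod2$, through

$$G(\zeta)=\sum_{v\in\text{layer }D}\Gamma_{\mathbf u_v}(\zeta)\langle\mathbf u_v,\zeta\rangle.$$

*The loss.* Let $\chi_r(\tau)=\varphi(2\tau-2r+1)-\varphi(2\tau-2r-1)$ for $r<R$, and $\chi_R(\tau)=\varphi(2\tau-2R+1)$. For $\tau\ge0$ these weights sum to $1$, and at most two consecutive phases are active. Phase $r$ is the only active one on its *plateau* $[r,r+\frac12]$. With a large constant $A$, put

$$w(\tau)=\varphi(\tau+1)\varphi(2R+2-\tau),\qquad a(\tau)^2=1+\frac{100An}{n_1}\int_0^\tau w(u)\varphi(u-R)\,du,$$

$$f(\mathbf x)=\tfrac12\|\mathbf y\|^2-An\int_0^\tau w(u)\,du-\sum_{r<R}\chi_r(\tau)E_r(\mathbf y)-\chi_R(\tau)\,a(\tau)^2\,G\Big(\frac{\mathbf y_{\mathsf K}}{a(\tau)}\Big).\tag{6}$$

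The second term moves the clock forward. The last term rewards a valid key of layer $D$, and accounts for most of $\Delta$.

### B. What SGD Finds and What an Agent Can Report

A query $\mathbf x$ *probes* $(v,P)$ if the Load, Advance or Final phase of the layer of $v$ is active and $\Gamma_{\mathsf C(\mathrm{id}_v,P,1,\dots,1)}(\mathbf y_{\mathsf K}/a(\tau))>0$. In an Advance phase we also require $\Gamma_{\mathsf C(\beta)}(\mathbf y_{\mathsf O})>0$ for some $\beta$, and we say that the *edge* $(v,\beta)$ is probed. The probe is *correct* if $P=P_v$.

Phases of these three kinds are never adjacent. So a query makes at most one probe, and the probe is determined by $\mathbf x$ alone. Apart from $\mathbf u_{v_0}$, the gradient $\nabla f(\mathbf x)$ depends on the data only through whether the probe is correct and, if it is, through $\mathrm{sat}(\theta_v)$ (Load) or $\lambda_v(\beta)\mathbf u_{\mathrm{succ}_v(\beta)}$ (Advance).

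**Lemma III.1 (Regularity).** The loss (6) is $L_0$-smooth for an absolute constant $L_0\ge2$ that does not depend on $C_2$ or $C_3$. If every $\theta_v$ changes by at most $\gamma$ in the maximum norm, then $\nabla f(\mathbf x)$ changes by at most $C\gamma\sqrt n$.

From now on $L=L_0$ and $\sigma^2=b\nu^2d$, where $\nu=c_1/\sqrt{\log d}$. Thus one oracle call has variance $b\nu^2$ per coordinate, and a batch in (2) has variance $\nu^2$.

**Lemma III.2 (SGD follows the chain).** We have $\Delta=52AnR+O(n)$. With probability at least $1-1/d$, SGD satisfies $f(\mathbf x_T)-f^\star=O(n)$. Every point that is not a correct Final probe satisfies $f(\mathbf x)-f^\star\ge50AnR-O(n)$.

Let $\mathcal D$ denote all records, and $\mathcal D_{<i}$ those in layers below $i$. The next lemma is the main step. An agent may travel far along the chain, but its message carries almost no information about layers more than about $\sqrt{S/b}$ ahead.

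**Lemma III.3 (A message reaches only $\ell_*$ layers).** Let $\ell_*=\lceil C_4\sqrt{S\log d/b}\,\rceil$ and $i+\ell_*\le D$. Fix any value of $\mathcal D_{<i}$ and any agent program with $S$ oracle calls and a $B$-bit message. Let $p$ be the law of its message given $\mathcal D$, and let $\bar p=\mathbb E[p\mid\mathcal D_{<i+\ell_*}]$. Then

$$\mathbb E\big[\|p-\bar p\|_1\,\big|\,\mathcal D_{<i}\big]\le7S\,2^{(B-m)/2}.$$

## IV. Conclusions

Stateless agents with short messages can match $T$ steps of SGD with $\tilde O(d+dT\sqrt{b/S})$ uplink bits, and no protocol does better by more than logarithmic factors. The same protocol improves the uplink bound for stationarity to (4).

Three limitations remain. The upper bound assumes a common data distribution. It counts oracle calls and bits, but not the work of searching the codebooks. Finally, the lower bound concerns the loss that SGD attains. The losses (6) also have stationary points of high loss, so we do not claim that (4) is optimal for finding an arbitrary stationary point.

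## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] M. Rostami, S. S. Kia, "FedScalar: Federated learning with scalar communication for bandwidth-constrained networks," arXiv:2410.02260.

[3] M. Rostami, S. S. Kia, "FedMPDD: Communication-efficient federated learning with privacy preservation attributes via projected directional derivative," arXiv:2512.20814.

[4] P. Kairouz, H. B. McMahan, et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

[5] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[6] X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665.

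[7] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[8] P. Mayekar, H. Tyagi, "Limits on gradient compression for stochastic optimization," ISIT, 2020.

[9] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703.

[10] P. Mayekar, A. T. Suresh, H. Tyagi, "Wyner–Ziv estimators: Efficient distributed mean estimation with side information," AISTATS, 2021.

[11] B. Isik, F. Pase, D. Gündüz, S. Koyejo, T. Weissman, M. Zorzi, "Adaptive compression in federated learning via side information," AISTATS, 2024.

[12] C. T. Li, V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[13] O. Grossman, Y. P. Liu, "Reproducibility and pseudo-determinism in log-space," arXiv:1803.04025.

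[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye, "Replicability in high dimensional statistics," arXiv:2406.02628.

[15] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi, "Replicable composition," arXiv:2604.10423.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[17] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," STOC, 2021.

[18] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

[19] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, 1996.

[20] S. Dasgupta, A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

## Appendix

### Proof of Lemma II.1

By the mapping theorem, the pairs $(Z,U/p_\mu(Z))$ form a Poisson process with intensity $p_\mu\otimes\mathrm{Lebesgue}$. So the smallest ratio $W$ is $\mathrm{Exp}(1)$ and is independent of the selected $Z\sim p_\mu$.

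Given the selected point, the other points form a Poisson process of at most the original intensity. Decoding fails only if one of them, $(Z',U')$, has the same seed and satisfies $U'/p_{\mu'}(Z')\le Wp_\mu(Z)/p_{\mu'}(Z)$. The expected number of such points is at most $2^{-B}Wp_\mu(Z)/p_{\mu'}(Z)$. The claim follows from $\mathbb EW=1$ and $\int p_\mu^2/p_{\mu'}=\exp(\|\mu-\mu'\|^2/\varsigma^2)$. ∎

### Proof of Theorem II.1

An agent computes at most $\ell$ estimates, so it makes at most $b\ell^2\le S$ calls. A checkpoint coordinate fits in $B$ bits. There are $TJ+d\lceil T/\ell\rceil\le d+3dT/\ell$ uploads, arranged in at most $2T$ parallel groups. This gives the two counts.

Consider an ideal process with iterates $\mathbf x_t$. It uses the step $\mathbf g_t=\sum_jQ_{t,j}^\top Z_{t,j}$, where $Z_{t,j}$ is the vector selected by the encoder. It rounds at checkpoints without clipping, and every agent takes its estimates at the true iterates. The algorithm agrees with this process until a decoding error or a clipping occurs.

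Given $\mathbf x_t$, all estimates at $\mathbf x_t$ are independent of the matrix and the codebooks of step $t$. For a fixed vector $\mathbf e$, the projection bound of [20] gives

$$\mathbb P\big[\|Q_{t,j}\mathbf e\|^2>2(\ell/d)\|\mathbf e\|^2\big]\le e^{-c\ell}\le d^{-10}.$$

There are at most $4d^3$ triples (agent, step, block). By (3) and $\varsigma^2\ge\sigma^2/(2bd)$, with probability $1-O(d^{-7})$ every estimate $\hat{\mathbf g}$ satisfies

$$\|Q_{t,j}(\hat{\mathbf g}-\nabla f(\mathbf x_t))\|^2\le2\ell\rho^2/d\le4C_1\varsigma^2\log d\quad\text{for all }j.\tag{A.1}$$

If an encoder and a decoder both satisfy (A.1), Lemma II.1 bounds their error probability by $2^{-B}d^{16C_1}\le d^{-10}$. So with probability $1-O(d^{-7})$ there is no decoding error.

Write $\mathbf x_{t+1}=\mathbf x_t-(\nabla f(\mathbf x_t)+\mathbf e_t)/L$. The error $\mathbf e_t$ has three parts:

- The encoders' estimation error has squared norm at most $2J\ell\rho^2/d\le4\rho^2\le\sigma^2/b$.
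- The selection noise is $\mathcal N(\mathbf 0,\varsigma^2\mathbf I_d)$. Its norm is at most $1.5\sigma/\sqrt b$ except with probability $e^{-cd}$.
- Rounding contributes at most $d^{-4}\sigma$.

Hence $\|\mathbf e_t\|\le3\sigma/\sqrt b$ for all $t$, with probability $1-O(d^{-7})$. On this event, smoothness gives

$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac{\|\nabla f(\mathbf x_t)\|^2}{2L}+\frac{9\sigma^2}{2Lb}.\tag{A.2}$$

It follows that $\|\nabla f(\mathbf x_t)\|^2\le2L(f(\mathbf x_t)-f^\star)\le2L\Delta+9T\sigma^2\le11d^2\sigma^2$. Since $\ell\le\sqrt d$, no clipping occurs.

Summing (A.2) bounds the average of $\|\nabla f(\mathbf x_t)\|^2$ by $2L\Delta/T+9\sigma^2/b$. At least three quarters of the indices $t$ therefore have $\|\nabla f(\mathbf x_t)\|^2\le8L\Delta/T+36\sigma^2/b$. Stopping at $t$ adds at most one more rounding. This proves part 1.

For the Gaussian oracle, condition on the past and on the matrix of step $t$. The blocks $Z_{t,j}$ come from different uploads, so they are independent Gaussians. Their means are $Q_{t,j}\nabla f(\mathbf x_t)$, and their variance per coordinate is $\sigma^2/(sd)+\varsigma^2=\sigma^2/(bd)$. Thus $\mathbf g_t$ has exactly the law of the batch gradient in (2).

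Rounding an iterate shifts the mean of the next one by at most $2d^{-4}\sigma/L$. This changes its law by at most $\sqrt{bd}\,d^{-4}\le d^{-3}$ in total variation. So the sequence of iterates taken before rounding is within $d^{-2}$ of (2) in total variation. Adding the last rounding proves part 2. ∎

### Proof of Lemma III.1

We first show that $|E_r|\le Cn$, that $\|\nabla E_r\|\le C\sqrt n$, and that $\nabla E_r$ is $C$-Lipschitz. The holding, constant-drive and Encode terms are sums of $O(n)$ bounded functions with bounded Lipschitz gradients. Each involves $O(1)$ coordinates, and each coordinate occurs $O(1)$ times. This gives the three bounds for those terms.

The Load and Advance terms have disjoint supports and the form $\Gamma\cdot\langle\mathbf q,\omega(\mathbf y)\rangle$. Here $\|\mathbf q\|_\infty\le1$, and $\Gamma$ is one cutoff or a product of two. Since $\|\nabla\Gamma\|\le C/\sqrt n$ and $\|\nabla^2\Gamma\|\le C/n$, the product rule gives the three bounds. They also hold for $G$, because $\|\zeta\|\le2\sqrt{n_1}$ on its support.

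For the last term of (6), put $\zeta=\mathbf y_{\mathsf K}/a$. Then

$$\nabla_{\mathbf y_{\mathsf K}}(a^2G)=a\nabla G(\zeta),\qquad\partial_\tau(a^2G)=aa'\big(2G(\zeta)-\langle\nabla G(\zeta),\zeta\rangle\big).\tag{A.3}$$

The functions $a'$, $aa'$ and $(aa')'$ are bounded, and $\chi_R$ varies only where $a=1$. So the second derivatives of $f$ in $(\mathbf y,\mathbf y)$, $(\tau,\mathbf y)$ and $(\tau,\tau)$ are bounded almost everywhere by $C$, $C\sqrt n$ and $Cn$. Substituting $\tau=z/(M\sqrt n)$ with $M\ge1$ proves smoothness.

A change of $\gamma$ in the vectors $\theta_v$ changes each $\mathbf q$ by at most $C\gamma$ in the maximum norm. The gradient is affine in $\mathbf q$, so the same estimates give the second claim. ∎

### Proof of Lemma III.2

*Values.* We have $f(\mathbf 0)=0$, and $a(\tau)^2n_1/2=50AnR+O(n)$ for $\tau\ge2R$. Since $G(\zeta)\le\sqrt{n_1}\|\zeta\|$,

$$\tfrac12\|\mathbf y_{\mathsf K}\|^2-a^2G(\mathbf y_{\mathsf K}/a)\ge-a^2n_1/2,$$

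with equality at $\mathbf y_{\mathsf K}=a\mathbf u_v$ for $v$ in layer $D$. The minimum of the clock term is $-2AnR+O(n)$. Hence $f^\star=-52AnR+O(n)$. If $\mathbf x$ is not a correct Final probe, the last term of (6) vanishes and $f(\mathbf x)\ge-2AnR-O(n)$.

*Two good events.* Let $\alpha=1/L_0$ and $\eta=\sqrt\delta/8$. For $c_1$ small, all noise coordinates in the $T$ steps are at most $\eta/4$ in absolute value, except with probability $d^{-3}$.

For a standard normal $g$, the variable $|g|(1-2\cdot\mathbf 1\{|g|<\frac12\})$ is subgaussian with mean greater than $0.6$. So the following fails for a given node with probability at most $e^{-ck}$:

$$\lambda_v(\beta)=1\ \text{ whenever }\beta_p=\mathrm{sign}(\theta_{v,p})\text{ for all }p\text{ with }|\theta_{v,p}|\ge\tfrac12.\tag{A.4}$$

For $C_0$ large, (A.4) holds at all $(D+1)2^m$ nodes except with probability $e^{-cd}$. We work on these two events.

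*The clock.* One step changes $\tau$ by $-\alpha\,\partial_\tau f/(M^2n)+O(1/(M\sqrt n))$. Choose $A$ so that the phases contribute at most $An/2$ to $|\partial_\tau f|$ when $\tau\le R$. For $0\le\tau\le R$, the increment then lies in $[c/M^2,C/M^2]$. So each plateau lasts at least $2t_0$ steps, for some $t_0\ge cC_2\log d$.

*The registers.* Say that a coordinate *stores* $q\in\{\pm1\}$ if it is within $\eta$ of $q$. Suppose that $\|\mathbf y\|_\infty<2$, that each register read by an active cutoff stores a codeword, and that each input of an actively driven gate stores a sign. Then the active drives are locally constant, and a step with $\tau\le R$ is

$$\mathbf y^+=(1-\alpha)\mathbf y+\alpha(\bar F+\mathbf e),\qquad\|\mathbf e\|_\infty\le\eta/4.\tag{A.5}$$

Here $\bar F_p\in[-1,1]$ is a $\chi$-weighted average over the active phases. A phase contributes $\mathrm{sat}(y_p)$ if it holds $p$, and its drive otherwise. The Final phase acts as the drive $\mathbf u_v$ when its register stores $\mathbf u_v$. So $\|\mathbf y\|_\infty\le1+\eta/4$ persists, and for $C_2$ large we have three facts.

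(a) A coordinate that stores $q$ keeps storing it while every active phase holds it or drives it to $q$.

(b) A coordinate driven to $q$ for $t_0$ steps of a plateau stores $q$, because $3(1-\alpha)^{t_0}+\eta/4\le\eta$.

(c) Except with probability $d^{-3}$, every coin stores a sign at the end of every Decide plateau.

To prove (c), note that a coin with $|y|<\frac12$ follows $y^+=(1+\alpha)y+\alpha e$. Start this linear recursion at the beginning of the plateau, with the unconditioned Gaussian noise. After $t_0$ steps it is conditionally Gaussian with standard deviation at least $\alpha\nu(1+\alpha)^{t_0-1}\ge d^5$. So it lies in $(-\frac12,\frac12)$ with probability at most $d^{-5}$. Once $|y|\ge\frac12$, (A.5) preserves this inequality and the sign of $y$, and the estimate in (b) applies. A union bound over at most $d^2$ pairs (layer, coin) gives (c).

We now argue by induction over the phases. Phase $0$ stores $\mathbf u_{v_0}$. Suppose that $\mathbf u_v$ is stored when the Load phase of its layer becomes active.

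1. By (b), Load stores $\mathrm{sign}(\theta_{v,p})$ in every coin with $|\theta_{v,p}|\ge\frac12$.
2. By (a) and (c), Decide extends these signs to a stored vector $\beta$. By (A.4), $\lambda_v(\beta)=1$.
3. By (b), the Encode phases store the gate values, and hence $\mathsf C(\beta)$.
4. By (b), Advance stores $\mathbf u_{\mathrm{succ}_v(\beta)}$. Keep and the following phase retain it.

Every coordinate that a drive reads is stored before its phase becomes active. It is held, or driven to the same value, by that phase and by both neighbouring phases. So (a) maintains the conditions of (A.5) throughout.

*The Final phase.* A key $\mathbf u_v$ of layer $D$ is now stored. While $\|\mathbf y_{\mathsf K}-a\mathbf u_v\|_\infty\le\eta$, we have $G=\langle\mathbf u_v,\cdot\rangle$ near $\zeta$. By (A.3), the additional force on the clock lies in $[0,Cn]$, and

$$\mathbf y_{\mathsf K}^+-a^+\mathbf u_v=(1-\alpha)(\mathbf y_{\mathsf K}-a\mathbf u_v)+\alpha\mathbf e-(a^+-a)\mathbf u_v.$$

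Since $|a^+-a|\le C/M^2\le\alpha\eta/2$, the bound $\eta$ persists. The other coordinates of $\mathbf y$ stay bounded. The clock gains at least $c/M^2$ per step whenever $\tau\le2R+1$, and it never moves by more than $C/M^2$. For $C_3$ large it therefore satisfies $\tau\ge2R$ at time $T$. This gives $f(\mathbf x_T)=-52AnR+O(n)$. ∎

### Proof of Lemma III.3

All probabilities are conditional on $\mathcal D_{<i}$.

*Step 1: passwords are not guessed.* A run *discovers* the node $\mathrm{succ}_v(\beta)$ when it correctly probes an edge $(v,\beta)$ with $\lambda_v(\beta)>0$. The node $v_0$ is discovered from the start. In a *restricted* run, every probe of an undiscovered node in a layer $\ge i$ is treated as incorrect. Such a run reads a record in these layers only when or after it discovers the node.

Give a real run and a restricted run the same randomness. They agree unless the restricted run *guesses*, that is, submits the true password of an undiscovered node in a layer $\ge i$. That password has not been read, so a guess has probability at most $S2^{-m}$. If $p^\circ$ is the message law of the restricted run, then

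$$\mathbb E\|p-p^\circ\|_1\le2S2^{-m}.\tag{A.6}$$

*Step 2: two runs that meet share a path.* Take two independent restricted runs on the same data. They *meet* if they discover a common node in a layer $\ge i+\ell_*$.

Together they correctly probe at most $2S$ edges out of layers $\ge i$. Reveal the successor of each such edge when it is first probed. This shows that two distinct such edges have the same successor with probability at most $2S^22^{-m}$. Exclude this event, and exclude guesses.

If the runs meet, they discovered the common node through the same edge. Both must then have discovered the tail of that edge. Repeating this argument down to layer $i$ gives a path

$$\pi=\big((v_j,\beta_j)\big)_{j=i}^{i+\ell_*-1},\qquad v_{j+1}=\mathrm{succ}_{v_j}(\beta_j),$$

whose edges both runs probe correctly. The path is *valid*, meaning that $\langle\theta_{v_j},\beta_j\rangle>k/4$ for all $j$.

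*Step 3: a shared valid path is unlikely.* Fix all passwords and successors, and let $\theta$ collect the vectors $\theta_v$ in layers $\ge i$. Let $q_\pi(\theta)$ be the probability of the following event for one real run: it correctly probes every edge of $\pi$, and its correctly probed edges out of layers $\ge i$ have distinct successors.

This event depends only on the queries of the run. When successors are distinct, a path is determined by its last edge. Hence

$$\sum_\pi q_\pi(\theta)\le S\quad\text{for every }\theta.\tag{A.7}$$

The case left in Step 2 has probability at most $\sum_\pi\mathbb E[\mathbf 1\{\pi\text{ valid}\}\,q_\pi(\theta)^2]$.

Let $\gamma=16/\ell_*\le\frac14$. Obtain $\theta^\pi$ from $\theta$ by replacing each $\theta_{v_j}$ with $\theta_{v_j}-\gamma\beta_j$. By Lemma III.1, the mean of every oracle answer moves by at most $C\gamma\sqrt n$. So each call multiplies the second moment of the likelihood ratio by at most $\exp(C\gamma^2n/(b\nu^2))$, however its query was chosen. The Cauchy–Schwarz inequality gives, for $C_4$ large,

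$$q_\pi(\theta)^2\le q_\pi(\theta^\pi)\exp\Big(\frac{CS\gamma^2n}{b\nu^2}\Big)\le e^k\,q_\pi(\theta^\pi).$$

Let $\phi$ be the Gaussian density of $\theta$. If $\pi$ is valid for $\theta$, then

$$\frac{\phi(\theta)}{\phi(\theta^\pi)}=\exp\Big(-\gamma\sum_j\langle\theta_{v_j},\beta_j\rangle+\frac{\gamma^2k\ell_*}2\Big)\le e^{-\gamma k\ell_*/8}=e^{-2k}.$$

Multiply these two bounds, translate the integral for each $\pi$, and apply (A.7):

$$\sum_\pi\mathbb E\big[\mathbf 1\{\pi\text{ valid}\}\,q_\pi(\theta)^2\big]\le e^{-k}\sum_\pi\mathbb E\,q_\pi(\theta)\le Se^{-k}.$$

Adding the excluded events gives $\mathbb P[\text{meet}]\le5S^22^{-m}$.

*Step 4: from meetings to messages.* Let $\bar p^\circ=\mathbb E[p^\circ\mid\mathcal D_{<i+\ell_*}]$. Two restricted runs on the same data send the same message with probability $\mathbb E\|p^\circ\|_2^2$.

Now modify the experiment. Before the second run, resample the records of all nodes in layers $\ge i+\ell_*$ that the first run discovered. Given $\mathcal D_{<i+\ell_*}$, the resulting records have their original law and are independent of the first run. So the messages now agree with probability $\mathbb E\|\bar p^\circ\|_2^2$.

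The resampling changes the second run only if the original runs meet. Therefore

$$\mathbb E\|p^\circ-\bar p^\circ\|_2^2=\mathbb E\|p^\circ\|_2^2-\mathbb E\|\bar p^\circ\|_2^2\le5S^22^{-m}.$$

There are $2^B$ messages, so $\mathbb E\|p^\circ-\bar p^\circ\|_1\le3S2^{(B-m)/2}$. By Jensen's inequality, (A.6) also bounds $\mathbb E\|\bar p-\bar p^\circ\|_1$. The triangle inequality completes the proof. ∎

### Proof of Theorem III.1

By Lemma III.2 and (5), $\Delta=\Theta(dT/\log d)=\Theta(T\sigma^2/(bL_0))$. Since $R$ is large, the same lemma gives part 1. It also reduces part 2 to showing that the output is unlikely to be a correct Final probe.

Fix the shared randomness. We may assume $B\le m/8$. Divide the uploads into *epochs* of $\lfloor m/(8B)\rfloor$ uploads each. Suppose that the cost is at most $\lfloor D/\ell_*\rfloor m/16$. Then there are at most $\lfloor D/\ell_*\rfloor$ epochs.

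Define a hybrid process on the same data. In epoch $j=1,2,\dots$, it draws each message from the law $\bar p$ of Lemma III.3 with $i=(j-1)\ell_*$. After $j$ epochs, its transcript depends on the data only through $\mathcal D_{<j\ell_*}$.

At the start of epoch $j$, condition on the hybrid transcript and on $\mathcal D_{<(j-1)\ell_*}$. The remaining records have their original law. The epoch has fewer than $2^{m/8}$ possible partial transcripts, and each determines the program of the next agent. Couple the real and hybrid messages maximally, and sum Lemma III.3 over these programs. The first disagreement falls in epoch $j$ with probability at most

$$2^{m/8}\cdot7S\,2^{(B-m)/2}\le7S\,2^{-m/4}.$$

The hybrid output is independent of the passwords of layer $D$, so it is a correct Final probe with probability at most $2^{-m}$. The real output is therefore one with probability at most $2^{-m}+7Sd\,2^{-m/4}\le e^{-cd}$.

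Separately, a protocol of cost at most $m/2$ has at most $2^{m/2}$ possible outputs. By a union bound, it makes a correct Final probe with probability at most $2^{-m/2}$.

So part 2 holds for every cost up to

$$\max\Big\{\frac m2,\ \Big\lfloor\frac D{\ell_*}\Big\rfloor\frac m{16}\Big\}\ge cd\Big(1+\frac D{\ell_*}\Big)\ge cd\Big(1+\frac{T\sqrt{b/S}}{\log^{7/2}d}\Big).$$

It remains to treat general $L$ and $\sigma$. Put $\sigma_0=\nu\sqrt{bd}$ and $\kappa=\sigma L_0/(\sigma_0L)$, and use the loss $(L/L_0)\kappa^2f(\mathbf x/\kappa)$. It is $L$-smooth, and its gradient is $(\sigma/\sigma_0)\nabla f(\mathbf x/\kappa)$. The map $\mathbf x\mapsto\mathbf x/\kappa$ carries the oracle, the iteration (2) and every protocol to those analyzed above. The gap becomes $\Theta(T\sigma^2/(bL))$. ∎
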